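# Random Halfspaces, Malicious Noise, and Worst-Case Hardness

Claude

*Autonomous unpublished manuscript*

## Abstract

In Baum's nonmalicious distribution model, the distribution of the examples is arbitrary, but the target halfspace is then chosen uniformly at random. We ask whether this allows an efficient learner to tolerate a constant rate of malicious noise. We prove, by a worst-case to average-case reduction, that doing so is equivalent to learning from arbitrary systems of noisy linear equations. As a result, at any constant noise rate, it is NP-hard to find a halfspace that agrees with a *uniformly random* target on 51% of the distribution. Learning with unrestricted hypotheses would break noisy parities on $k$ bits in time $2^{O(\sqrt k\log k)}$, and statistical query algorithms need superpolynomial resources at every noise rate $n^{-o(1)}$. In contrast, if only labels are corrupted, or if the second moments of the normalized examples are known, then noise rate $\eta$ permits error $\tilde O(\sqrt\eta)$ in polynomial time.

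**Keywords:** Computational learning theory, malicious noise, average-case complexity.

## 1 Introduction

Hard instances of halfspace learning usually consist of a target and a distribution that have been tailored to each other. The *nonmalicious distribution (NMD) model* of Baum [2] forbids this. First an arbitrary distribution $D$ on $\mathbb R^n$ is fixed. Then the normal vector of a homogeneous halfspace is drawn uniformly from the sphere. Baum showed that the perceptron algorithm runs in polynomial time in this model. Long [22] obtained faster learning by linear programming, with no assumption on the precision of the examples.

In this paper, we consider a nonmalicious distribution together with *malicious noise* [27, 19]: with probability $\eta$, each example is replaced by one that an adversary chooses. Which noise rates can an efficient learner tolerate?

With unlimited computation, error $\epsilon$ is attainable at noise rate $\Omega(\epsilon)$. For arbitrary targets, the efficient method of Kearns and Li [19] tolerates roughly $\epsilon/n$. A random target has margin about $\epsilon/\sqrt n$ on most of $D$, so margin-based methods [24, 23] tolerate roughly $\epsilon^2/\sqrt n$. If $D$ is Gaussian, the dependence on $n$ disappears: a line of work [17, 20, 1] reached rate $\Omega(\epsilon)$, and nearly the same is now known for the hypercube [8].

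There is reason to hope for a dimension-free rate in the NMD model too. For every fixed unit vector $x$, the inner product of $x$ with a Gaussian target is Gaussian. Thus, in the direction of the target, every distribution looks Gaussian on average.

We show that the hope is false. Our main result (Theorem 5) converts any noise-tolerant learner for random halfspaces into a learner for *worst-case* systems of linear equations, a small fraction of which are wrong. At constant noise rates the converse also holds (Theorem 7). Say that a learner is *weak* if it achieves error $1/2-\eta$ at noise rate $\eta$, with inverse polynomial probability. We obtain the following.

- For every constant $\eta>0$, no polynomial time weak learner outputs halfspaces, unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (Corollary 9).
- For every constant $\eta>0$, a polynomial time weak learner with arbitrary hypotheses would distinguish noisy parities on $k$ bits from random labels in time $2^{O(\sqrt k\log k)}$ (Corollary 11). The best known bound is $2^{O(k/\log k)}$ [5].
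- Unconditionally, there is no efficient statistical query weak learner for any $\eta=n^{-o(1)}$ (Corollary 12). For such learners, some polynomial dependence of the noise rate on $n$ is necessary.

The hard distributions are very close to the easy ones. For any constant $\beta>0$, they can be taken to be mixtures of identity-covariance Gaussians whose means have length at most $n^\beta$. A typical example has length about $\sqrt n$.

For worst-case targets, weak learning with a little noise was proved NP-hard for halfspace hypotheses by Guruswami and Raghavendra [14] and by Feldman, Gopalan, Khot and Ponnuswami [12]. Hardness for arbitrary hypotheses was shown by Daniely [7], and from lattice assumptions in [25, 10]. Those results need only label noise. They cannot extend in that form to random targets, since a small constant rate of label noise is tolerable in the NMD model (Theorem 13). Lower bounds for the Gaussian distribution, such as [11], do apply to random targets, but they concern nearly optimal error; error $O(\eta)$ is attainable there. As far as we know, ours is the first hardness result for weak learning of a uniformly random halfspace. Assuming noisy parities are hard, it also separates label noise from malicious noise for halfspaces. (See [3] for a separation between two other noise models, using a cryptographic concept class.)

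The idea of the reduction is as follows. Suppose $D$ is standard Gaussian outside a subspace $V$ of small dimension. A random target is almost orthogonal to $V$, and all directions orthogonal to $V$ look alike. The adversary, who moves after the target is drawn, can therefore treat the direction of the target as one extra coordinate. In the space spanned by $V$ and this coordinate, the clean examples lie near the hyperplane $V$, and the adversary supplies examples far from it. To find the target, the learner must find a hyperplane that passes near most of the points. This is a problem of noisy linear equations (compare [15]), and its solution can be planted in $D$ before the target is drawn.

Two difficulties remain. The reduction must label points without knowing the solution, and malicious noise cannot remove clean examples. We handle both by making the unknown hyperplane nearly parallel to a known one, and issuing both labels wherever the correct one is in doubt. Issuing both labels is a device of Kearns and Li [19].

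## 2 Preliminaries

Let $\|\cdot\|$ be the Euclidean norm, $N_n$ the standard Gaussian distribution on $\mathbb R^n$, and $\varphi$ the density of $N_1$. Labels are in $\{-1,1\}$, and $\operatorname{sign}(0)=1$. We draw the target $w$ from $N_n$, so that its direction is uniform. We assume that $D$ puts no mass on the origin, where all targets agree.

Let $D_w$ be the distribution of $(x,\operatorname{sign}(w\cdot x))$ for $x$ drawn from $D$. The *accuracy* of a hypothesis $h$ on a distribution of pairs $(x,y)$ is $\Pr(h(x)=y)$. Its *advantage* is its accuracy minus $1/2$. Its *error* is one minus its accuracy on $D_w$.

A distribution $P$ is an *$\eta$-corruption* of $D_w$ if $P\ge(1-\eta)D_w$ as measures. An *adversary* for $D$ is a measurable rule assigning to each $w$ an $\eta$-corruption of $D_w$, from which the learner receives independent examples. This is the weakest form of malicious noise, so our lower bounds apply to adaptive adversaries as well.

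For $0<\eta\le1/2$, we say that $A$ is an *$(\eta,\rho)$-weak learner* in dimension $n$ if, for every $D$ and every adversary, $A$ outputs a hypothesis of error at most $1/2-\eta$ with probability at least $\rho$. The probability is over $w$, the examples, and the coins of $A$. An *efficient weak learner at rate $\eta$* has $1/\rho$, its running time, and the running time of its hypotheses all bounded by a polynomial in $n$. Using one parameter for both the noise and the advantage loses nothing, since either may be decreased.

Next we define the worst-case problem. For $L\ge1$, a *$(d,L,\alpha)$-system* is a distribution $Q$ of pairs $(z,c)\in\mathbb R^d\times\{-1,1\}$, with $\|z\|\le1$, for which there is an $\ell\in\mathbb R^d$ such that

$$\|\ell\|\le L\qquad\text{and}\qquad \Pr(|\ell\cdot z-c|>\alpha)\le\alpha .$$

Nothing else is assumed about $\ell$, the distribution of $z$, or the wrong equations. The task is to predict $c$ from $z$ with positive advantage, given examples from $Q$.

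For an orthogonal matrix $U$ and a distribution $P$, we write $UP$ for the result of applying $U$ to the points and leaving any labels unchanged.

Running times count bit operations, and an algorithm may read as many bits of each coordinate as its time permits. We describe the reduction with exact real numbers. The points it generates have bounded densities, so working to polynomially many bits changes the probabilities below by exponentially small amounts.

## 3 The analysis

We will need a standard tail bound.

**Lemma 1 ([21])** *If $g$ is drawn from $N_k$ and $s>0$, then each of the events $\|g\|^2\ge k+2\sqrt{ks}+2s$ and $\|g\|^2\le k-2\sqrt{ks}$ has probability at most $e^{-s}$.*

Fix $\eta$, $d$ and $L$. Let $J$ be the least integer for which $\theta=2^{-J/2}$ is at most $\eta/12$, and set

$$\alpha=\frac{\eta^2}{288},\qquad \gamma=\frac{\eta}{4J},\qquad R=\frac{\sqrt d}{\theta},\qquad K=\frac{4LR}{\theta},\qquad \lambda=\frac{\theta^2}{24K}.$$

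Then $\alpha\le\theta^2$, $\theta\le1/24$ and $J\theta\le1$. Throughout this section, $Q$ is a $(d,L,\alpha)$-system with solution $\ell$, and

$$n\ge n_0=100/\lambda^4 .\tag{1}$$

Note that $n_0=O(d^2L^4/\eta^{16})$.

Let $\bar\varphi(t)=\max_{|s|\le\theta}\varphi(t+s)$. Call a triple $(\xi,t,y)\in\mathbb R^d\times\mathbb R\times\{-1,1\}$ *permitted* if $yt\ge-2\theta$ or $\|\xi\|>R$. Let $M$ be the product of $N_d$, the measure $\bar\varphi(t)\,dt$, and counting measure, restricted to the permitted triples. Let $Z$ be its total mass.

For each $(\xi,t)$ at least one label is permitted. Both are permitted only if $|t|\le2\theta$ or $\|\xi\|>R$. We have $\bar\varphi\le0.4$ and $\int\bar\varphi\le1+0.8\theta$, and Markov's inequality gives $N_d(\|\xi\|>R)\le\theta^2$. Therefore

$$1\le Z\le1+3\theta.\tag{2}$$

The distribution $M/Z$ is easily sampled by rejection. The reduction is shown in Figure 1. It does not use $\ell$.

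---

**Procedure** $\mathrm{Gen}((z_1,c_1),\dots,(z_J,c_J))$

1. $a:=\theta\sum_{j=1}^J2^{j-1}z_j$ and $b:=\theta\sum_{j=1}^J2^{j-1}c_j$;
2. draw $(\xi,t,y)$ from $M/Z$, and $\zeta$ from $N_{n-d-1}$;
3. return the point $x=(Ka+\xi,\ b+t,\ \zeta)$ with label $y$.

**Algorithm** $B$

1. draw a uniformly random orthogonal $n\times n$ matrix $U$;
2. run $A$, answering each request for an example with $(Ux,y)$, where $(x,y)$ is produced by Gen from $J$ fresh examples of $Q$; let $h$ be its hypothesis;
3. draw $j$ uniformly from $\{1,\dots,J\}$, draw $J$ fresh examples of $Q$, and replace $c_j,\dots,c_J$ by independent random signs;
4. draw the coins $(\xi,t,y,\zeta)$ of Gen, and let $x(z)$ be the point that Gen returns on these examples and coins when $z_j$ is replaced by $z$;
5. output the predictor $f(z)=c_j\,y\,h(Ux(z))$.

**Figure 1:** Algorithm $B$ from Theorem 5.

---

For $0\le j\le J$, let $P_j$ be the distribution of the output of Gen when its inputs are drawn independently from $Q$ and $c_{j+1},\dots,c_J$ are then replaced by independent random signs. Thus $A$ is run on $UP_J$.

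We first show that the labels of $P_0$ are almost unpredictable.

**Lemma 2** *Every hypothesis has accuracy at most $1/2+2\theta$ on $P_0$.*

**Proof:** Let $\psi(t)=\operatorname{sign}(t)\bar\varphi(t)$ for $|t|>2\theta$, and $\psi(t)=0$ otherwise. Under $P_0$, $b$ is independent of $a$. Pairs $(\xi,t)$ that permit both labels contribute nothing to $\mathbf E(yh(x))$. Fixing $a,\xi,\zeta$, integrating over $u=b+t$, and using $Z\ge1$, we get

$$\mathbf E(yh(x))\le\int|\mathbf E_b\,\psi(u-b)|\,du.\tag{3}$$

The number $b$ is uniform over the odd multiples of $\theta$ in $(-1/\theta,1/\theta)$. Adding an independent uniform element of $[-\theta,\theta]$ makes it uniform on $[-1/\theta,1/\theta]$; call the resulting density $q$. The total variation of $\psi$ is at most $1.6$, so this addition changes the right side of (3) by at most $1.6\theta$.

Since $\int\psi=0$,

$$\|\psi*q\|_1\le\int|\psi(t)|\,\|q(\cdot-t)-q\|_1\,dt\le\theta\int|t|\,\bar\varphi(t)\,dt\le\theta,$$

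where the last integral equals $\sqrt{2/\pi}+\theta+\theta^2\varphi(0)<1$. Hence $\mathbf E(yh(x))\le2.6\theta$, and the accuracy is at most $1/2+1.3\theta$. □

Next we identify a clean distribution inside $P_J$. Let $G$ be the event that $|\ell\cdot z_j-c_j|\le\alpha$ for all $j\le J$. Then $\Pr(G)\ge1-J\theta^2\ge1-\theta$. Since $\theta2^J=1/\theta$, we always have $\|a\|\le1/\theta$, and on $G$ we have

$$|b-\ell\cdot a|\le\alpha/\theta\le\theta.\tag{4}$$

Define

$$V=\{(Ku,\ \ell\cdot u,\ 0):u\in\mathbb R^d\},\qquad v=(-\ell/K,\ 1,\ 0).$$

Then $v$ is orthogonal to $V$, and $1\le\|v\|\le2$.

Let $D^*$ be the distribution obtained by drawing $a$ conditioned on $G$, forming $p=(Ka,\ell\cdot a,0)$, and adding an independent draw from $N_n$. The means $p$ lie in $V$ and satisfy $\|p\|\le2K/\theta$. In particular, $D^*$ is invariant under every orthogonal map that fixes $V$ pointwise.

**Lemma 3** *Suppose $w=w_V+s\,v/\|v\|$, where $w_V\in V$, $s>0$ and $\|w_V\|\le\lambda s$. Then $P_J\ge(1-4\theta)D^*_w$.*

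**Proof:** Fix inputs to Gen that satisfy $G$. The corresponding component of $D^*$ produces

$$x=(Ka+\xi,\ \ell\cdot a+\tau,\ \zeta),$$

with $(\xi,\tau,\zeta)$ drawn from $N_n$. Gen produces the same point when $t=\tau+\ell\cdot a-b$. By (4), $|t-\tau|\le\theta$, so $\bar\varphi(t)\ge\varphi(\tau)$.

We claim that $(\xi,t,y)$ is permitted for $y=\operatorname{sign}(w\cdot x)$. We may assume $\|\xi\|\le R$. We have

$$\frac{\|v\|}{s}\,w\cdot x=\tau-\frac{\ell\cdot\xi}{K}+\frac{\|v\|}{s}\,w_V\cdot x.$$

The second term has absolute value at most $LR/K=\theta/4$. Since $w_V$ is supported on the first $d+1$ coordinates, the third has absolute value at most

$$2\lambda(\|p\|+R+|\tau|)\le2\lambda\left(\frac{3K}{\theta}+|\tau|\right)\le\frac\theta4+\frac{|\tau|}2.$$

Multiplying by $y$ gives $0\le y\tau+\theta/2+|\tau|/2$. This implies $y\tau\ge-\theta$, and hence $yt\ge-2\theta$, proving the claim.

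So, on these inputs, the output distribution of Gen is at least $1/Z$ times the correctly labeled component of $D^*$. Averaging over the inputs and applying (2),

$$P_J\ge\frac{\Pr(G)}{Z}D^*_w\ge\frac{1-\theta}{1+3\theta}D^*_w\ge(1-4\theta)D^*_w.\qquad\square$$

The targets in Lemma 3 all point almost along $v$. The symmetry of $D^*$ lets them stand in for nearly all targets.

**Lemma 4** *Let $A$ be an $(\eta,\rho)$-weak learner in dimension $n$, and let $U$ be a uniformly random orthogonal matrix. With probability at least $\rho-2e^{-\sqrt n}$, the algorithm $A$, run on $UP_J$, outputs a hypothesis with accuracy at least $1/2+\eta-4\theta$ on $UP_J$.*

**Proof:** Let $U_0$ be a uniformly random orthogonal matrix, and let $g$ be drawn independently from $N_n$. Put

$$D=U_0D^*,\qquad w=U_0g.$$

Given $U_0$, the distribution $D$ is fixed and $w$ is distributed according to $N_n$, as the NMD model requires.

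Write $g=g_V+g_\perp$, with $g_V\in V$ and $g_\perp\in V^\perp$. Call $g$ *typical* if $\|g_V\|\le\lambda\|g_\perp\|$ and $g_\perp\neq0$. By (1), $d\le\sqrt n$ and $n\ge10^4$. Lemma 1 with $s=\sqrt n$ shows that, except with probability $2e^{-\sqrt n}$, both $\|g_V\|^2\le5\sqrt n$ and $\|g_\perp\|^2\ge n/2$. In that case $g$ is typical, because $10/\sqrt n\le\lambda^2$.

Let $T_g$ be the reflection that exchanges $v/\|v\|$ and $g_\perp/\|g_\perp\|$, or the identity if these are equal. It fixes $V$ pointwise. So $U=U_0T_g$ satisfies

$$UD^*=D,\qquad U\left(g_V+\|g_\perp\|\frac{v}{\|v\|}\right)=w.$$

For typical $g$, Lemma 3 gives $UP_J\ge(1-4\theta)D_w$.

Consider the adversary for $D$ that presents $UP_J$ when $g=U_0^{-1}w$ is typical, and presents $D_w$ otherwise. It is a valid adversary for every $U_0$. Hence, with probability at least $\rho-2e^{-\sqrt n}$, $g$ is typical and $A$, run on $UP_J$, achieves error at most $1/2-\eta$. Its accuracy on $UP_J$ is then at least

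$$(1-4\theta)(1/2+\eta)\ge1/2+\eta-4\theta.$$

Finally, $T_g$ is independent of $U_0$, so $U$ is uniformly distributed. □

We can now prove the main result.

**Theorem 5** *Let $A$ be an $(\eta,\rho)$-weak learner in a dimension $n$ satisfying (1). For every $(d,L,\eta^2/288)$-system $Q$, Algorithm $B$ outputs, with probability at least $\gamma(\rho-2e^{-\sqrt n})$, a predictor whose advantage on $Q$ is at least*

$$\gamma=\Omega\left(\frac{\eta}{\log(1/\eta)}\right).$$

*It runs $A$ once, with polynomial overhead. If $A$ outputs a halfspace, the predictor has the form $\pm\operatorname{sign}(u\cdot z+u')$.*

**Proof:** Fix $U$ and $h$ for which the conclusion of Lemma 4 holds. Let $\pi_j$ be the accuracy of $h$ on $UP_j$. By Lemma 2, applied to $x\mapsto h(Ux)$,

$$\pi_J-\pi_0\ge\eta-6\theta\ge\eta/2.$$

We apply Yao's hybrid argument [28]. Fix $j$, and draw $(z,c)$ from $Q$. Let $E$ be the event that $h(Ux(z))=y$. The random sign $c_j$ equals $c$ with probability $1/2$. We have $\Pr(E)=\pi_{j-1}$ and $\Pr(E\mid c_j=c)=\pi_j$, so $\Pr(E\mid c_j\ne c)=2\pi_{j-1}-\pi_j$. The predictor outputs $c_j$ if $E$ occurs and $-c_j$ otherwise. It is therefore correct with probability

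$$\tfrac12\pi_j+\tfrac12(1-2\pi_{j-1}+\pi_j)=\tfrac12+\pi_j-\pi_{j-1}.$$

Averaging over $j$, its expected advantage is at least $\eta/(2J)=2\gamma$. No advantage exceeds $1/2$, so the advantage is at least $\gamma$ with probability at least $\gamma$. The last assertion holds because $x(z)$ is an affine function of $z$. □

The proof uses the guarantee of $A$ only for mixtures of identity-covariance Gaussians with means of length at most $2K/\theta$. This bound does not depend on $n$. It can therefore be made at most $n^\beta$, for any constant $\beta>0$, by a polynomial increase in $n$.

## 4 The consequences

We first show that noisy linear equations capture the whole difficulty. We use Servedio's smooth boosting algorithm.

**Lemma 6 ([24])** *There is an efficient algorithm that, given $m$ labeled examples and $\epsilon,\gamma'\in(0,1/2)$, requests predictors for $O(1/(\epsilon\gamma'^2))$ distributions on these examples. None of the distributions gives an example weight more than $1/(\epsilon m)$. If each predictor has advantage at least $\gamma'$ on its distribution, their majority vote errs on at most $\epsilon m$ examples.*

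**Theorem 7** *The following are equivalent.*

*(a) For some constant $\eta>0$, there is an efficient weak learner at rate $\eta$.*

*(b) For some constant $\alpha>0$, there is an algorithm that, for every $(d,L,\alpha)$-system, finds a predictor of advantage $1/\mathrm{poly}(dL)$ with probability at least $2/3$, in time $\mathrm{poly}(dL)$.*

*(c) For some constant $\kappa>0$ and every constant $\epsilon\in(0,1/2)$, there is a polynomial time NMD learner that achieves error $\epsilon$ with probability $1-\epsilon$ at noise rate $\kappa\epsilon$.*

**Proof:** To get (b) from (a), repeat Algorithm $B$ polynomially many times and keep the predictor that does best on fresh examples of $Q$. To get (a) from (c), take $\epsilon=1/4$.

Assume (b), with $\alpha<1$, and let $\kappa=\alpha/16$. Scale the examples to unit length, so that $w\cdot x$ is standard normal for each fixed $x$. Choose constants $0<s_1<s_2$ such that the absolute value of a standard normal variable lies outside $[s_1,s_2]$ with probability at most $\alpha\epsilon^2/64$. By Markov's inequality, with probability at least $1-\epsilon/2$ over $w$,

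$$D\big(|w\cdot x|\notin[s_1,s_2]\big)\le\alpha\epsilon/16\qquad\text{and}\qquad\|w\|^2\le4n/\epsilon.$$

Fix such a $w$.

By Weierstrass's theorem, some polynomial $g$ of constant degree $k$ is within $\alpha$ of $\operatorname{sign}(t)$ for $s_1\le|t|\le s_2$. Put

$$z=(1,x,\dots,x^{\otimes k})/\sqrt{k+1}.$$

Then $g(w\cdot x)=\ell\cdot z$, where the dimension $d$ of $z$ and a bound $L$ on $\|\ell\|$ are polynomial in $n$. Under the corrupted distribution $P$, we have $|\ell\cdot z-y|>\alpha$ with probability at most $\alpha\epsilon/8$.

Draw $m$ examples from $P$. With high probability, at most $\alpha\epsilon m/4$ of them have $|\ell\cdot z-y|>\alpha$. Every distribution on the sample with weights at most $4/(\epsilon m)$ is then a $(d,L,\alpha)$-system. Apply Lemma 6 with $\epsilon/4$, repeating the algorithm of (b) to make each call succeed with high probability.

The resulting vote errs on at most $\epsilon m/4$ examples, and its description length is bounded by a polynomial in $n$ that does not depend on $m$. For a large enough polynomial $m$, Hoeffding's inequality and a union bound show that it errs on $P$ with probability at most $\epsilon/2$. Its error on $D_w$ is then at most $\epsilon$. The failure probabilities after the choice of $w$ can be made to total at most $\epsilon/2$. □

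For learners that output halfspaces, we need an NP-hard family of systems. The next lemma follows the gap amplification of Feldman, Gopalan, Khot and Ponnuswami [12]; see also [14]. We include a proof because we need equations rather than inequalities, and a bound on $L$.

**Lemma 8** *Let $0<\alpha,\gamma\le1/2$. There is an NP-hard promise problem, independent of $\alpha$ and $\gamma$, whose instances of size $m$ can be mapped to distributions $Q$ with the following properties. The parameters $d,L$ and the time to sample from $Q$ are $m^{O(\log(1/(\alpha\gamma)))}$. For a yes instance, $Q$ is a $(d,L,\alpha)$-system. For a no instance, every predictor $\pm\operatorname{sign}(u\cdot z+u')$ has advantage at most $\gamma/4$.*

**Proof:** There are constants $0<\kappa_2<\kappa_1<1$ for which it is NP-hard to tell whether a graph has a cut containing a $\kappa_1$ fraction of its edges, or has no cut containing more than a $\kappa_2$ fraction [16]. Set $p=(3-\kappa_1)/5$ and $q=(3-\kappa_2)/5$, so that $p<q$.

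Let the vertices be $1,\dots,m$, and let $e_0,\dots,e_m$ be the standard basis of $\mathbb R^{m+1}$. Form a random vector $F$ by picking a random edge $\{i,j\}$, and then picking uniformly from

$$e_i,\qquad e_i-e_0,\qquad e_j,\qquad e_j-e_0,\qquad e_i+e_j-e_0.$$

For a yes instance, let $s\in\{0,1\}^{m+1}$ have $s_0=1$ and otherwise describe the large cut. Then $\Pr(F\cdot s\ne0)\le p$. For a no instance, every $u\in\mathbb R^{m+1}$ satisfies

$$\Pr(|F\cdot u|\ge|u_0|/3)\ge q.\tag{5}$$

To see this, we may assume $u_0=1$. Round each $u_i$ to the nearer of $0$ and $1$. Of the five vectors belonging to an edge, at most three have $|F\cdot u|<1/3$. If three do, then the rounded values sum to $1$, so the edge is cut.

Let $k=\lceil q^{-r}\ln(4/\gamma)\rceil$, where $r=O(\log(1/(\alpha\gamma)))$ is large enough that $kp^r\le\alpha$. Let $d=(m+1)^r$ and $e=e_0^{\otimes r}$. Let $T_1,\dots,T_k$ be independent, each a tensor product of $r$ independent copies of $F$. Draw a random sign $c$ and independent uniform $\mu_1,\dots,\mu_k\in\{1,\dots,\lceil4/\gamma\rceil\}$. The example of $Q$ is $(z,c)$, where

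$$z=\frac1\Lambda\left(c\,e+3^{r+1}\sum_{i=1}^k\mu_iT_i\right),\qquad\Lambda=1+3^{r+1}2^rk\lceil4/\gamma\rceil.$$

Since $\|F\|\le2$, we have $\|z\|\le1$.

For a yes instance, $\Pr(T_i\cdot s^{\otimes r}\ne0)\le p^r$. So $\ell=\Lambda s^{\otimes r}$ satisfies $\ell\cdot z=c$ with probability at least $1-\alpha$, and we may take $L=\Lambda\sqrt d$.

For a no instance, fix $u\in\mathbb R^d$ and $u'$. If $e\cdot u=0$, the prediction is independent of $c$. Otherwise, replace the factors of $e$ one at a time by those of $T_i$, applying (5) at each step. This gives

$$\Pr(|T_i\cdot u|\ge3^{-r}|e\cdot u|)\ge q^r.$$

Except with probability $\gamma/4$, some $T_i$ satisfies this inequality. Fix all of the $T$'s and all multipliers other than $\mu_i$. As $\mu_i$ varies, the values of

$$3^{r+1}\sum_j\mu_j\,T_j\cdot u+\Lambda u'$$

are at least $3|e\cdot u|$ apart. At most one of them lies in $[-|e\cdot u|,|e\cdot u|]$, and outside this interval the prediction does not depend on $c$. Thus the prediction depends on $c$ with probability at most $\gamma/2$, and the advantage is at most $\gamma/4$. □

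**Corollary 9** *If, for some constant $\eta>0$, an efficient weak learner at rate $\eta$ outputs halfspaces, then $\mathrm{NP}\subseteq\mathrm{BPP}$. If there is such a learner at rate $\eta=2^{-(\log n)^{1-\delta}}$, for a constant $\delta\in(0,1)$, then NP has randomized quasi-polynomial time algorithms.*

**Proof:** Apply Lemma 8 with the $\alpha$ and $\gamma$ of Section 3. Run Algorithm $B$ polynomially many times, and estimate the advantage of each predictor to within $\gamma/4$. By Theorem 5, this distinguishes yes instances from no instances in time $\mathrm{poly}(n)$, provided $n\ge m^{C\log(1/\eta)}$ for a suitable constant $C$. For constant $\eta$, a polynomial $n$ suffices. In the second case, take $\log n=(C\log m)^{1/\delta}$. □

For arbitrary hypotheses, we use parities. Approximating a parity by a low-degree polynomial on the middle layers of the cube is also a step in Daniely's reduction [7].

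For $S\subseteq\{1,\dots,k\}$ and $s\in\{-1,1\}^k$, let $\chi_S(s)=\prod_{i\in S}s_i$. For $1\le r<k$, let $z(s)$ list the $d$ multilinear monomials in $s$ of degree at most $r$, each divided by $\sqrt d$.

**Lemma 10** *Let $L=(2ek/r)^{2r}$. Then $d\le L$, and for every $S$ there is an $\ell$ with $\|\ell\|\le L$ such that, for uniform $s$,*

$$\Pr(\ell\cdot z(s)\ne\chi_S(s))\le2e^{-r^2/(2k)}.$$

**Proof:** We have $d\le(ek/r)^r$. Put $\sigma=\sum_{i\in S}s_i$, so that $\chi_S(s)=(-1)^{(|S|-\sigma)/2}$. Choose $r+1$ consecutive integers of the same parity as $|S|$ that lie in $[-r-1,r+1]$ and include all such integers in $[-r,r]$. Let $g$ be the polynomial of degree at most $r$ that agrees with $(-1)^{(|S|-\sigma)/2}$ at these points.

By Lagrange's formula, for $|\sigma|\le k$,

$$|g(\sigma)|\le\sum_{j=0}^r\frac{(2k)^r}{2^r\,j!\,(r-j)!}=\frac{(2k)^r}{r!}\le\left(\frac{2ek}{r}\right)^r.$$

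By Parseval's identity, the same bound holds for the norm of the vector of multilinear coefficients of $g(\sum_{i\in S}s_i)$. Let $\ell$ be $\sqrt d$ times that vector. An error requires $|\sigma|>r$, and Hoeffding's inequality bounds the probability of this event. □

**Corollary 11** *Suppose there is an efficient weak learner at a constant rate $\eta>0$. Then uniform examples labeled by a parity on $k$ bits, with each label flipped with probability $\eta^2/576$, can be distinguished from randomly labeled examples in time $2^{O(\sqrt k\log k)}$.*

**Proof:** The flipping probability is $\alpha/2$. Take $r=\lceil\sqrt{2k\ln(4/\alpha)}\rceil$. By Lemma 10, mapping $s$ to $z(s)$ turns the noisy parity into a $(d,L,\alpha)$-system with $dL=2^{O(\sqrt k\log k)}$. Repeating Algorithm $B$ finds a predictor of advantage $\gamma$, which can be checked on fresh examples. With random labels, every predictor has advantage $0$. □

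A *statistical query* learner [18] receives no examples. It specifies functions $\phi(x,y)\in[-1,1]$, and the adversary reports the expectation of each under the corrupted distribution, to within a given tolerance. The next proof combines our reduction with the Fourier argument of [4].

**Corollary 12** *For every $C\ge1$ there is a $\delta>0$ such that, for all large $n$, no statistical query algorithm that makes at most $n^C$ queries of tolerance $n^{-C}$ is an $(n^{-\delta},n^{-C})$-weak learner.*

**Proof:** Let $\eta=n^{-\delta}$, $k=\lceil(4C+3)\log_2n\rceil$ and $r=\lceil\beta k\rceil$. Choose the constant $\beta>0$ so small that Lemma 10 gives $L\le n^{1/12}$. Then choose $\delta<1/40$ so small that $2e^{-r^2/(2k)}\le\eta^2/288$. For large $n$, (1) holds, $2^J\le n$, and each noise-free parity defines a $(d,L,\alpha)$-system. Let $P^S$ be the distribution $P_J$ for the parity $\chi_S$. The distribution $P_0$ does not depend on $S$.

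Fix $U$ and a query $\phi$. Averaging $\phi(Ux,y)$ over the coins of Gen gives a function $\Phi\in[-1,1]$ of the inputs $(s^{(1)},c_1),\dots,(s^{(J)},c_J)$. When the labels come from $\chi_S$, these inputs have density $\prod_j(1+c_j\chi_S(s^{(j)}))$ relative to the uniform distribution. So

$$\mathbf E_{UP^S}\,\phi-\mathbf E_{UP_0}\,\phi=\sum_{\emptyset\ne I\subseteq\{1,\dots,J\}}\mathbf E\Big(\Phi\prod_{j\in I}c_j\chi_S(s^{(j)})\Big),$$

where the expectations on the right are uniform. The products are orthonormal as $(S,I)$ varies. By the Cauchy–Schwarz and Bessel inequalities, the squares of the left side sum over $S$ to at most $2^J$. Hence the left side exceeds $n^{-C}$ in absolute value for at most $n^{2C+1}$ sets $S$.

Let the adversary report $\mathbf E_{UP_0}\phi$ whenever that is within the tolerance, and the exact value otherwise. Fix $U$ and the coins of the learner. Consider the run in which every answer is $\mathbf E_{UP_0}\phi$, and let $h$ be its output. Count $yh(x)$ as one more query. For all but $(n^C+1)n^{2C+1}$ sets $S$, this is the run that occurs on $UP^S$, and by Lemma 2 the accuracy of $h$ on $UP^S$ is at most

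$$1/2+2\theta+n^{-C}<1/2+\eta-4\theta.$$

For uniformly random $S$, accuracy $1/2+\eta-4\theta$ is therefore reached with probability at most $2n^{3C+1}2^{-k}\le2n^{-C-2}$. But the proof of Lemma 4 applies unchanged to statistical query learners. For a weak learner, it gives probability at least $n^{-C}-2e^{-\sqrt n}$ for every $S$, a contradiction. □

## 5 The upper bounds

We finish by showing that the hardness needs an adversary who inserts points, and a learner who does not know the second moments of $D$. The methods here are known ones. They combine hinge loss minimization under a soft margin, as in Frei, Cao and Gu [13], with outlier removal [20, 1] against a known covariance [9].

We allow a stronger adversary [6], which sees the target and $m$ clean examples, and then replaces any $\eta m$ or fewer of them. Scale all points to unit length, and let $\Sigma=\mathbf E_D(xx^{\mathsf T})$.

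**Theorem 13** *Let $0<\eta\le1/2$. For $m=O((n/\eta^2)\log(n/\eta))$, a polynomial time algorithm outputs a halfspace whose expected error in the NMD model is*

*(i) $O(\eta^{1/2}n^{1/4})$ in general;*

*(ii) $O(\eta^{1/2}\log^{1/4}(1/\eta))$ if the adversary changes only labels;*

*(iii) $O(\eta^{1/2}\log^{1/4}(1/\eta))$ if the learner is given $\Sigma$, or $m$ uncorrupted unlabeled points from $D$.*

**Proof:** Let $x_1^0,\dots,x_m^0$ be the clean points, $(x_i,y_i)$ the examples received, and $I$ the set of altered indices. The algorithm chooses weights $\omega_i\in[0,1]$ with $\sum_i\omega_i\ge(1-\eta)m$. It then uses linear programming to find a $u$ minimizing

$$H(u)=\frac1m\sum_i\omega_i\max(0,1-y_i\,u\cdot x_i).$$

The halfspace of $u$ errs on at most an $H(u)+2\eta$ fraction of the clean sample. By the Vapnik–Chervonenkis bound, its expected error is at most $\mathbf EH(u)+O(\eta)$.

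Put $X=\frac1m\sum_{i\in I}\omega_i(w\cdot x_i)^2$. For any $\tau>0$, the Cauchy–Schwarz inequality gives

$$H(u)\le H(w/\tau)\le\frac1m|\{i:|w\cdot x_i^0|\le\tau\}|+\eta+\frac{\sqrt{\eta X}}{\tau}.$$

Each $w\cdot x_i^0$ is standard normal, so the first term has expectation at most $\tau$. Optimizing $\tau$, the expected error is

$$O\big(\eta+(\eta\,\mathbf EX)^{1/4}\big).\tag{6}$$

For (i), take all weights equal to $1$. Then $\mathbf EX\le\eta\,\mathbf E\|w\|^2=\eta n$.

For the other cases, note that any $\nu_i\in[0,1]$ with $\sum_i\nu_i\le2\eta m$ satisfy

$$\frac1m\sum_i\nu_i(w\cdot x_i^0)^2\le Y:=8\eta\ln\frac1\eta+\frac1m\sum_i\max\left(0,\ (w\cdot x_i^0)^2-4\ln\frac1\eta\right).\tag{7}$$

Using $\max(0,s)\le4e^{s/4}$, we get $\mathbf EY=O(\eta\log(1/\eta))$. For (ii), again take all weights equal to $1$; then $X\le Y$.

For (iii), let $\hat\Sigma=\frac1m\sum_ix_i^0(x_i^0)^{\mathsf T}$. Let $\tilde\Sigma$ be either $\Sigma$ or the empirical second moment matrix of the uncorrupted points. Put $\Sigma'=\Sigma+\mathrm{Id}/n$. The vectors $\Sigma'^{-1/2}x$ have squared length at most $n$ and second moment at most $\mathrm{Id}$. So, by the matrix Bernstein inequality [26], with probability at least $1-\eta$ both $\hat\Sigma-\Sigma$ and $\tilde\Sigma-\Sigma$ lie between $-\eta\Sigma'$ and $\eta\Sigma'$ in the semidefinite order. We restrict the expectations above to this event, which adds at most $\eta$ to the error.

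On this event, $\Gamma=\tilde\Sigma+4\eta(\tilde\Sigma+\mathrm{Id}/n)$ satisfies

$$\hat\Sigma\preceq\Gamma\preceq\hat\Sigma+8\eta\Sigma'.$$

Choose the weights by semidefinite programming so that $\frac1m\sum_i\omega_ix_ix_i^{\mathsf T}\preceq\Gamma$. The indicator of the unaltered examples is feasible, and solving the program to within $\eta/n$ affects only the constants. Set $\nu_i=1$ for $i\in I$ and $\nu_i=1-\omega_i$ otherwise. By (7),

$$X\le w^{\mathsf T}\Gamma w-\frac1m\sum_{i\notin I}\omega_i(w\cdot x_i^0)^2\le8\eta\,w^{\mathsf T}\Sigma'w+Y.$$

Since $\mathbf E(w^{\mathsf T}\Sigma'w)=\operatorname{tr}\Sigma'=2$, the right side has expectation $O(\eta\log(1/\eta))$. Substituting into (6) completes the proof. □

We do not know whether the exponent of $n$ in (i), or that of $\eta$ in (ii) and (iii), is the best possible.
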